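# Sharp Convergence Rates of the Decomposition Method without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition methods train support vector machines by changing a few variables at a time. Chang, Hsu, and Lin proved that every limit point of their decomposition method is stationary. Equivalently, only finitely many iterates fail to be $\epsilon$-stationary. The known bounds on this number are $O(1/\epsilon)$ for convex objectives and $O(1/\epsilon^2)$ for nonconvex ones with Lipschitz gradient. For the same algorithm, and without convexity, we prove the bound $O(1/\epsilon)$ for every real analytic objective. For objectives of $n\ge3$ variables with $r\ge2$ continuous derivatives, we prove the bound $O(\epsilon^{-\theta})$, where $\theta=\min\{2,\,1+(n-2)/(r-1)\}$. Both exponents are optimal. We also treat bound-constrained formulations.

## 1 Introduction

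Training a support vector machine (SVM) [Cortes and Vapnik, 1995] on $n$ examples with labels $a_i\in\{1,-1\}$ is a problem of the form

$$\min f(x),\quad x\in\Omega\equiv\{x\mid a^Tx=0,\ 0\le x_i\le C,\ i=1,\dots,n\},\tag{1.1}$$

with $f(x)=\frac12x^TQx-\sum_ix_i$ and $0<C<\infty$. The matrix $Q$ is usually too large to store. Decomposition methods, such as that of Joachims [1998], therefore update only a small working set of variables in each iteration.

Chang et al. [1999] gave the first convergence proof for such a method. Their main result, Theorem 3.4, allows any continuously differentiable $f$ and says that all limit points of the iterates $x_k$ are stationary. The measure of stationarity in their proof is, up to sign,

$$G(x)\equiv\max_{y\in\Omega}\nabla f(x)^T(x-y).$$

This function is continuous and nonnegative, and it vanishes exactly at stationary points. As $\Omega$ is compact, their theorem is equivalent to the finiteness, for every $\epsilon>0$, of

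$$N(\epsilon)\equiv|\{k\mid G(x_k)>\epsilon\}|.$$

In particular, the stopping test $G(x_k)\le\epsilon$ is met for some $k\le N(\epsilon)+1$. Our subject is the growth of $N(\epsilon)$.

Most later work concerns convex problems. Lin [2001] proved convergence for Joachims' own selection rule, and Hush and Scovel [2003] obtained polynomial bounds. For rules like that of Chang et al., the order $1/\epsilon$ is known for convex quadratic programs [List and Simon, 2007] and for smooth convex objectives [Beck *et al.*, 2018]. Related methods converge linearly under an error bound or a growth condition [Tseng and Yun, 2009; Ramesh *et al.*, 2023; Lee and Yun, 2026]. Without such conditions or convexity, the best order we know of is $1/\epsilon^2$. See Beck [2014] for two-variable methods, and Lacoste-Julien [2016] for the measure $G$ in the Frank–Wolfe method. For the ordinary gradient method on analytic and, more generally, definable functions, the order $1/\epsilon$ follows from the finite length of bounded trajectories [Attouch *et al.*, 2013; Josz, 2023]. That argument does not apply here: we will see that the decomposition iterates may fail to converge even for a convex analytic $f$.

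In this paper we leave the algorithm unchanged and show that smoothness can replace convexity. We prove $N(\epsilon)=O(1/\epsilon)$ for every analytic $f$. For polynomials, which include SVM with indefinite kernels, the bound is uniform. For $f$ of class $C^r$ and $n\ge3$, the exact worst-case exponent is

$$\theta=\min\Big\{2,\ 1+\frac{n-2}{r-1}\Big\}.\tag{1.2}$$

Thus every $C^\infty$ objective has $N(\epsilon)=O(\epsilon^{-1-\delta})$ for all $\delta>0$, however degenerate its stationary points are.

The idea is to estimate the set of values that $f$ takes at nearly stationary points. For points where the gradient is small, this is the quantitative Sard theorem of Yomdin [1983], whose method of local polynomial approximation we follow. The additional difficulty is that $G$ can be small near the boundary of $\Omega$ while the gradient is large.

Section 2 recalls the algorithm and reduces the problem to such an estimate. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 covers bound-constrained formulations, and Section 6 concludes.

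## 2 The General Algorithm

Throughout, $f$ is continuously differentiable near $\Omega$, and $\nabla f$ has Lipschitz constant $L>0$ on $\Omega$. The algorithm of Chang et al. is as follows.

**Step 1:** Fix an integer $2\le q\le n$, numbers $\mu_1,\mu_2\in(0,1)$ and $\gamma_1,\gamma_2>0$, and $x_1\in\Omega$. Set $k=1$.

**Step 2:** Find a solution $d_k$ of

$$\min\ \nabla f(x_k)^Td,\qquad x_k+d\in\Omega,\quad|\{i\mid d_i\ne0\}|\le q.\tag{2.1}$$

Stop if $d_k=0$. Otherwise the working set $B_k$ is the support of $d_k$.

**Step 3:** Let $\Omega_k$ consist of the points of $\Omega$ which agree with $x_k$ outside $B_k$, and let $x_k(\alpha)$ be the projection of $x_k-\alpha\nabla f(x_k)$ onto $\Omega_k$. Choose a Cauchy point $x_k^C=x_k(\alpha_k)$ with

$$f(x_k^C)\le f(x_k)+\mu_1\nabla f(x_k)^T(x_k^C-x_k).\tag{2.2}$$

Here either $\alpha_k\ge\gamma_1$, or $\alpha_k\ge\gamma_2\bar\alpha_k$ for some $\bar\alpha_k>0$ with

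$$f(x_k(\bar\alpha_k))>f(x_k)+\mu_2\nabla f(x_k)^T(x_k(\bar\alpha_k)-x_k).\tag{2.3}$$

**Step 4:** Take any $x_{k+1}\in\Omega_k$ with $f(x_{k+1})\le f(x_k^C)$. Increase $k$ and return to Step 2.

Step 4 includes exact minimization over the working set. The next two lemmas are standard in substance [List and Simon, 2007; Tseng and Yun, 2009]. We prove them in order to fix the constants.

**Lemma 2.1** $-\nabla f(x_k)^Td_k\ge\frac{q}{3n}G(x_k)$.

**Proof.** Let $x_k+d$ attain the maximum defining $G(x_k)$. If $d\ne0$, there are $i,j$ with $a_id_i>0>a_jd_j$. Subtract from $d$ the vector supported on $\{i,j\}$ whose entries have the signs of $d_i,d_j$ and absolute value $\min\{|d_i|,|d_j|\}$. Repeating this, and adding zero vectors if necessary, we write $d$ as a sum of $n-1$ vectors with at most two nonzero entries each.

Any partial sum is orthogonal to $a$ and lies componentwise between $0$ and $d$. The sum of the best $\lfloor q/2\rfloor$ vectors is therefore feasible for (2.1). It achieves at least the fraction $\lfloor q/2\rfloor/(n-1)\ge q/(3n)$ of $G(x_k)$. □

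Hence the algorithm can stop only at a stationary point. In that case we regard $\{x_k\}$ as constant from then on. Define

$$\alpha_0\equiv\min\Big\{\gamma_1,\frac{2\gamma_2(1-\mu_2)}L\Big\},\qquad M\equiv\max\Big\{\frac{3nC^2}{\alpha_0},\ \max_\Omega G\Big\},\qquad\Theta\equiv\frac{6nM}{\mu_1q}.$$

**Lemma 2.2** $f(x_k)-f(x_{k+1})\ge G(x_k)^2/\Theta$.

**Proof.** Write $g=\nabla f(x_k)$ and $\pi(\alpha)=g^T(x_k-x_k(\alpha))$. The optimality condition for the projection gives $\|x_k(\alpha)-x_k\|^2\le\alpha\pi(\alpha)$, so

$$f(x_k(\alpha))-f(x_k)\le-(1-L\alpha/2)\pi(\alpha).$$

Thus (2.3) forces $\bar\alpha_k>2(1-\mu_2)/L$, and $\alpha_k\ge\alpha_0$ in both cases of Step 3.

The vector $x_k^C-x_k$ maximizes $-g^Td-\|d\|^2/(2\alpha_k)$ subject to $x_k+d\in\Omega_k$. Compare it with $td_k$, where $t=G(x_k)/M\le1$. By Lemma 2.1 and $\|d_k\|^2\le qC^2$,

$$\pi(\alpha_k)\ge t\,\frac{qG(x_k)}{3n}-t^2\frac{qC^2}{2\alpha_0}\ge\frac{qG(x_k)^2}{6nM}.$$

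Now apply (2.2) and Step 4. □

Summing over $k$ gives the known bound

$$N(\epsilon)\le\Theta\,\big(f(x_1)-\min_\Omega f\big)/\epsilon^2.\tag{2.4}$$

This bound allows iterates with small $G$ to use up the whole range of $f$. To see how much of the range is available to them, we make the following definition.

**Definition 2.3** *For a polytope $\Pi$ and a differentiable function $p$, let*

$$G_{p,\Pi}(x)\equiv\max_{y\in\Pi}\nabla p(x)^T(x-y),\qquad V_{p,\Pi}(\tau)\equiv\{p(x)\mid x\in\Pi,\ G_{p,\Pi}(x)\le\tau\}.$$

*We write $V(\tau)$ for $V_{f,\Omega}(\tau)$.*

**Lemma 2.4** *If intervals $I_1,\dots,I_J$ cover $V(\tau)$, then at most $\sum_j(1+4\Theta|I_j|/\tau^2)$ indices $k$ satisfy $\tau/2<G(x_k)\le\tau$.*

**Proof.** The values $f(x_k)$ at these indices lie in $V(\tau)$. By Lemma 2.2, any two of them differ by more than $\tau^2/(4\Theta)$. □

For convex $f$ we have $V(\tau)\subset[\min_\Omega f,\min_\Omega f+\tau]$, and Lemma 2.4 recovers $N(\epsilon)=O(\Theta/\epsilon)$.

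## 3 The Proof of the Rates

We write polytopes as $\Pi_b=\{x\mid Ex\ge b\}$, where $E$ is a fixed matrix such that $Ex\ge0$ only for $x=0$. The slack vector is $s(x)=Ex-b$. The set $\Omega$, and its intersection with any axis-parallel cube, have this form with the same $E$.

**Lemma 3.1** *There is a $\kappa$, depending only on $E$, with the following property. For all $b$, $p$, and $x\in\Pi_b$, some $\lambda\ge0$ satisfies*

$$E^T\lambda=\nabla p(x),\qquad\lambda^Ts(x)=G_{p,\Pi_b}(x),\qquad\|\lambda\|\le\kappa\|\nabla p(x)\|.\tag{3.1}$$

**Proof.** Take a basic optimal solution of $\max\{b^T\lambda\mid E^T\lambda=\nabla p(x),\ \lambda\ge0\}$. This is the dual of $\min\{\nabla p(x)^Ty\mid y\in\Pi_b\}$, so strong duality gives the second equation. The norm bound holds because $E$ has finitely many bases. □

We need some facts about sets and functions *definable* in an o-minimal structure on the real field [van den Dries and Miller, 1996]. The semialgebraic sets form one such structure. Another contains $\exp$ and the restriction to any polytope of any function analytic near that polytope.

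- **(F1)** A set described by a first-order formula involving definable sets is definable.
- **(F2)** A definable family of nonempty sets has a definable selection. A point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable curve in that set.
- **(F3)** The domain of a definable function of one variable splits into finitely many points and open intervals, with the function $C^1$ and monotone (possibly constant) on each interval. In a definable family, the number of pieces is bounded.
- **(F4)** As $R\to\infty$, a semialgebraic function of $R$ is either eventually zero or asymptotic to $cR^\nu$, with $c\ne0$ and $\nu$ rational.

We call $f$ *tame* if the restrictions of $f$ and $\nabla f$ to $\Omega$ are definable in some o-minimal structure. Every function analytic near $\Omega$ is tame.

A convex function satisfies $f(x)-f(x^*)\le G(x)$ for all $x,x^*\in\Omega$. Locally, tame functions do nearly as well. This is an analogue, for $G$, of the inequality of Bochnak and Łojasiewicz [1971].

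**Lemma 3.2** *Let $f$ be tame and $x^*\in\Omega$. Then $f(x)-f(x^*)\le2G(x)$ for all $x\in\Omega$ sufficiently close to $x^*$.*

**Proof.** Otherwise (F2) gives a definable curve $x(t)\in\Omega$, $0<t<t_0$, which tends to $x^*$ as $t\downarrow0$ and on which the inequality fails. Select a definable $\lambda(t)$ satisfying (3.1) for $f$ at $x(t)$. It is bounded. By (F3), we may reduce $t_0$ so that $x(t)$ and $\lambda(t)$ are $C^1$ and all $\lambda_j(t)$ and $s_j(t)\equiv s_j(x(t))$ are monotone.

After a further reduction of $t_0$,

$$\lambda_j(u)\le2\lambda_j(t)\qquad\text{for }0<u\le t<t_0.$$

This is clear if $\lambda_j$ has a positive limit at $0$. If the limit is zero, then $\lambda_j$, being monotone and nonnegative, is nondecreasing.

The chain rule gives

$$f(x(t))-f(x^*)=\sum_j\int_0^t\lambda_j(u)s_j'(u)\,du.$$

The $j$th integral is nonpositive if $s_j$ is nonincreasing, and is at most $2\lambda_j(t)s_j(t)$ otherwise. By (3.1) the sum is at most $2G(x(t))$, a contradiction. □

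For polynomials we need a global statement which is uniform in both the coefficients and the polytope. The device of following a set of values along a selected curve comes from Kurdyka [1998].

**Lemma 3.3** *Given $E$ and an integer $\rho\ge1$, there is a $K$ with the following property. For every $b$, every polynomial $p$ of degree at most $\rho$, and every $\tau>0$, the set $V_{p,\Pi_b}(\tau)$ is covered by at most $K$ intervals of length $K\tau$.*

**Proof.** Dividing $p$ by $\tau$, we may assume $\tau=1$. Let the vector $\omega$ list $b$ and the coefficients of $p$, and put $V_\omega=V_{p,\Pi_b}(1)$. We first prove a logarithmic bound, and then remove the logarithm.

By (F1) and (F2), there is a point $x_\omega(t)\in\Pi_b$, defined for $t\in V_\omega$ and semialgebraic in $(\omega,t)$, such that

$$p(x_\omega(t))=t,\qquad G_{p,\Pi_b}(x_\omega(t))\le1.$$

By (F3), $V_\omega$ is a union of at most $K_1$ points and open intervals, where on each interval $x_\omega$ is $C^1$ and all $s_j(t)\equiv s_j(x_\omega(t))$ are monotone. The number $K_1$ does not depend on $\omega$.

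Suppose $\|\omega\|\le R$, where $R\ge2$. The assumption on $E$ gives $\min_j(Ex)_j\le-c\|x\|$ for all $x$ and some $c>0$. Hence $\|x\|=O(R)$ and $\|\nabla p(x)\|=O(R^\rho)$ on $\Pi_b$. All slacks, and all multipliers in (3.1), are therefore at most $U=K_2R^\rho$, where $K_2\ge1$ depends only on $E$ and $\rho$.

At $x_\omega(t)$ we also have $\lambda_js_j\le1$. Differentiating $p(x_\omega(t))=t$ on one of the intervals gives

$$1=\sum_j\lambda_js_j'(t)\le\sum_j\min\{U,1/s_j(t)\}\,|s_j'(t)|.$$

Integrate over that interval. Since $s_j$ is monotone, the $j$th term contributes at most

$$\int_0^U\min\{U,1/s\}\,ds=1+2\log U.$$

Thus $V_\omega$ has measure $O(\log R)$, uniformly for $\|\omega\|\le R$.

Now consider

$$\Lambda(R)\equiv\sup\{t_2-t_1\mid t_1\le t_2,\ [t_1,t_2]\subset V_\omega\text{ for some }\|\omega\|\le R\}.$$

This function is nondecreasing, is semialgebraic by (F1), and is $O(\log R)$. By (F4) it is bounded. Each of the at most $K_1$ pieces of $V_\omega$ has length at most $\sup_R\Lambda(R)$. □

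For $f$ of class $C^r$ near $\Omega$, let $\|f\|_r$ be the largest absolute value on $\Omega$ of its partial derivatives of orders $1,\dots,r$. We now apply Lemma 3.3 to Taylor polynomials of $f$, on cubes which become larger near the bounds.

**Lemma 3.4** *Let $n\ge3$, $r\ge2$, and $\|f\|_r\le A$. For $0<\tau\le1$, the set $V(\tau)$ is covered by intervals, each of length at least $\tau^2$, of total length at most*

$$K\tau^{1-(n-2)/(r-1)},$$

*where $K$ depends only on $n,r,C,A$.*

**Proof.** In this proof $K\ge1$ denotes various constants depending only on $n,r,C,A$. For $h\in\{1,\frac12,\frac14,\dots\}$, divide $[0,C]^n$ into closed cubes of side $Ch$, called cubes of level $h$.

Let $\Pi$ be the nonempty intersection of such a cube with $\Omega$. Let $p$ be the Taylor polynomial of $f$ of degree $r-1$ at a point of $\Pi$. On $\Pi$ we have $|f-p|\le Kh^r$ and $\|\nabla f-\nabla p\|\le Kh^{r-1}$, and hence $G_{p,\Pi}\le G_{f,\Pi}+Kh^r$. By Lemma 3.3,

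$$V_{f,\Pi}(h^r)\text{ is covered by at most }K\text{ intervals of length }Kh^r.\tag{3.2}$$

Next put $\zeta(x)=\min_i\min\{x_i,C-x_i\}/C$. If $x,y\in\Pi$ and $\zeta(x)>h$, then $x+(\zeta(x)/h)(y-x)\in\Omega$. Together with $\Pi\subset\Omega$, this shows that

$$G_{f,\Pi}(x)\le\frac{h}{\max\{h,\zeta(x)\}}\,G(x)\qquad\text{for }x\in\Pi.\tag{3.3}$$

To each $x\in\Omega$ with $G(x)\le\tau$, assign the smallest level $h$ such that

$$\tau\le h^{r-1}\max\{h,\zeta(x)\}.\tag{3.4}$$

It exists because (3.4) holds for $h=1$ and fails for small $h$. By (3.3), $f(x)\in V_{f,\Pi}(h^r)$ for a cube of level $h$ containing $x$. From (3.4) and its failure at $h/2$,

$$h^{r-1}\ge\tau,\qquad\max\{h,\zeta(x)\}\le Z\equiv2^r\tau h^{1-r}.\tag{3.5}$$

We count the cubes of level $h$ used in this way. Along some axis, such a cube comes within $CZ$ of a bound. As $Z\ge h$, there are at most $KZ/h$ choices for this axis and the position along it. There are $h^{-(n-2)}$ positions along $n-2$ further axes. The equation $a^Tx=0$ then leaves at most $n+1$ positions along the last axis. So at most $K\tau h^{-r}h^{-(n-2)}$ cubes are used, and their intervals in (3.2) have total length at most $K\tau h^{-(n-2)}$.

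By (3.5), only levels $h\ge\tau^{1/(r-1)}$ occur. Since $n\ge3$, the sum over these levels is geometric and gives the stated bound. Finally, each interval has length at least $h^r\ge h^{2(r-1)}\ge\tau^2$. □

Our main theorem follows from these estimates.

**Theorem 3.5** *Every sequence generated by the algorithm of Section 2 has the following properties.*

*(a) If $f$ is tame, in particular if $f$ is analytic near $\Omega$, there is a $k_0$ such that, with $f_\infty=\lim f(x_k)$,*

$$N(\epsilon)\le k_0+\frac{8\Theta}\epsilon\quad(\epsilon>0),\qquad f(x_k)-f_\infty\le\frac{4\Theta}{k-k_0}\quad(k>k_0).$$

*(b) If $f$ is a polynomial, then $N(\epsilon)\le K\Theta/\epsilon$ for all $\epsilon>0$, where $K$ depends only on $n$ and the degree.*

*(c) If $n\ge3$, $r\ge2$, and $\|f\|_r\le A$, then $N(\epsilon)\le K\epsilon^{-\theta}$ for $0<\epsilon\le1$, with $\theta$ as in (1.2). Here $K$ depends only on $n,r,C,A$ and $q,\mu_1,\mu_2,\gamma_1,\gamma_2$.*

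*(d) If $f(x)=p(x)+\phi(Wx)$, where $p$ is a polynomial, $W$ has $m$ rows, and $\phi\in C^r(R^m)$ with $r\ge2$, then $N(\epsilon)=O(\epsilon^{-1-m/r})$. This exponent does not depend on $n$.*

**Proof.** We divide the indices counted by $N(\epsilon)$ into the classes $\tau/2<G(x_k)\le\tau$, where $\tau=2\epsilon,4\epsilon,\dots$.

For (a), let $\delta_k=f(x_k)-f_\infty\ge0$. There is a $k_0$ such that $\delta_k\le2G(x_k)$ for all $k\ge k_0$. Otherwise the violating iterates would have a limit point $x^*$ with $f(x^*)=f_\infty$, contrary to Lemma 3.2.

By Lemma 2.2, $\delta_{k+1}\le\delta_k-\delta_k^2/(4\Theta)$ for $k\ge k_0$. So $1/\delta_k$ grows by at least $1/(4\Theta)$ per iteration while $\delta_k$ remains positive, which proves the second bound. An index $k\ge k_0$ in class $\tau$ has $\delta_k\le2\tau$ and $\delta_k-\delta_{k+1}>\tau^2/(4\Theta)$. There are thus at most $8\Theta/\tau$ such indices. Summing over $\tau$ proves the first bound.

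For (b), Lemmas 2.4 and 3.3 bound the size of class $\tau$ by $K(1+4K\Theta/\tau)$. The class is empty unless $\tau<2\max_\Omega G\le2\Theta$, so its size is at most $(2K+4K^2)\Theta/\tau$. Sum over $\tau$. For a given $n$, only finitely many matrices $E$ arise.

For (c), the quantities $\Theta$ and $f(x_1)-\min_\Omega f$ are bounded in terms of the listed data, since we may take $L=nA$. Hence (2.4) gives the exponent $2$. It also bounds by a constant the total size of the classes with $\tau>1$. For $\tau\le1$, Lemmas 2.4 and 3.4 bound the size of class $\tau$ by

$$(1+4\Theta)K\tau^{-1-(n-2)/(r-1)}.$$

The sum over $\tau$ is again geometric.

For (d), let $\tau\le1$ and cover $W\Omega$ by $O(\tau^{-m/r})$ axis-parallel cubes $S$ of side $\tau^{1/r}$, each meeting $W\Omega$. The polytopes $\Pi=\{x\in\Omega\mid Wx\in S\}$ share one constraint matrix. Replace $\phi$ by its Taylor polynomial of degree $r-1$ at a point of $S$. Since $\|W(x-y)\|=O(\tau^{1/r})$ for $x,y\in\Pi$, this changes both $f$ and $G_{f,\Pi}$ by $O(\tau)$ on $\Pi$.

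As $G_{f,\Pi}\le G$, Lemma 3.3 now covers $V(\tau)$ by $O(\tau^{-m/r})$ intervals of length $O(\tau)$. By Lemma 2.4, class $\tau$ has size $O(\tau^{-1-m/r})$. We conclude as in (c). □

## 4 Sharpness of the Rates

We first show that the exponent in Theorem 3.5(c) is exact. As in the classical example of Whitney [1935], the objective has many plateaus arranged like a Cantor set. We order them by a Gray code, so that a working set of size two can pass from each plateau to the next.

**Theorem 4.1** *Let $n\ge3$, $r\ge2$, $a=(1,\dots,1,-1)^T$, and $C=2n$, and fix any $q,\mu_1,\mu_2,\gamma_1,\gamma_2$. Let $\theta'=\theta$ if $r\ge n$, and let $\theta'$ be any number below $\theta=2$ if $r<n$. There is a $c>0$ such that, for every small $\epsilon>0$, some $f$ with $\|f\|_r\le1$ admits a run of the algorithm with $N(\epsilon)\ge c\,\epsilon^{-\theta'}$.*

**Proof.** Put $n'=n-1$. Points of $\Omega$ have the form $(\xi,\sum_i\xi_i)$ with $\xi\in R^{n'}$, and $f$ will depend only on $\xi$. If $r\ge n$, choose $\nu\in(n',r)$. If $r<n$, choose $\nu\in(1,r)$ close to $r$. In both cases $\nu\ne n'$, and $\bar\nu=\min\{\nu,n'\}$ satisfies

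$$1+\frac{\bar\nu-1}{r-1}\ge\theta'.\tag{4.1}$$

Let $T$ be a positive integer. The constants below do not depend on $T$.

*The cells.* For $0\le t<T$, and a number $h$ fixed below, define

$$i(t)=1+(t\bmod n'),\qquad w_t=h2^{t/\nu},\qquad p_t=4w_t+\sum_{u<t,\ i(u)=i(t)}p_u.$$

The sums $S_t=\sum_{u\le t,\,i(u)=i(t)}p_u$ obey $S_t=2S_{t-n'}+4w_t$, with $S_t=0$ for $t<0$. Therefore

$$S_t=4h2^{t/\nu}\sum_{0\le j\le t/n'}2^{j(1-n'/\nu)}\le K_0h2^{T/\bar\nu}$$

for a constant $K_0\ge1$. Set $h=2^{-T/\bar\nu}/K_0$, so that $h\le w_t<S_t\le1$.

To each word $\beta\in\{0,1\}^T$ attach the center $c(\beta)\in[1,2]^{n'}$ given by

$$c(\beta)_i=1+\sum_{t:\,i(t)=i}\beta_tp_t.$$

If two words differ in position $t$, their centers differ by at least $4w_t$ in coordinate $i(t)$. To see this, take the last position $u$ with $i(u)=i(t)$ at which they differ, and use the definition of $p_u$. In particular, the cells $\|\xi-c(\beta)\|_\infty\le h$ are disjoint.

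*The plateaus.* For each $t$, take the step function which equals $(-1)^{\beta_t}$ at distance less than $2w_t$ from $c(\beta)_{i(t)}$, for every $\beta$, and is zero elsewhere. Mollify it with radius $w_t$ to obtain $\sigma_t$. Then $|\sigma_t|\le1$, we have $|\sigma_t^{(j)}|\le Kw_t^{-j}$ for $j\le r$, and $\sigma_t(\xi_{i(t)})=(-1)^{\beta_t}$ on the cell of $\beta$. Define

$$F(\xi)=h^r\sum_{t=0}^{T-1}2^t\prod_{u=t}^{T-1}\sigma_u(\xi_{i(u)}).$$

By the Leibniz rule, a partial derivative of order $1\le j\le r$ of the $t$th product is bounded by $K(\sum_{u\ge t}w_u^{-1})^j\le K'w_t^{-r}$. Since $\nu<r$, the norm $\|F\|_r$ is at most the constant $K'\sum_{t\ge0}2^{t(1-r/\nu)}$.

Let $b_t=\sum_{u\ge t}\beta_u\bmod2$, and give $\beta$ the number $l=\sum_t2^tb_t$. This numbers the words from $0$ to $2^T-1$. Write $c^l$ for the corresponding center. On its cell,

$$F=h^r(2^T-1-2l).$$

Passing from $l$ to $l+1$ flips $b_0,\dots,b_t$ for some $t$. As $\beta_u=b_u+b_{u+1}\bmod 2$, with $b_T=0$, only $\beta_t$ changes. Hence $c^l$ and $c^{l+1}$ differ in just one coordinate, which we call $i_l$.

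*The objective.* Fix a smooth $\chi$ which is supported in $[-1,1]^{n'}$ and equals one near $[-\frac12,\frac12]^{n'}$. Let

$$f=\eta F+\tau\sum_{l=0}^{2^T-2}(\xi_{i_l}-c^l_{i_l})\,\chi\Big(\frac{\xi-c^l}h\Big),\qquad\tau=\eta h^{r-1}.$$

The terms of the sum have disjoint supports, and their derivatives of order $j\le r$ are $O(h^{1-j})$. So we can fix $\eta>0$, independently of $T$, with $\|f\|_r\le1$ and $\eta\gamma_1\le1$.

*The run.* Suppose $l\le2^T-2$ and $\|\xi-c^l\|_\infty\le h/2$. Then $\nabla f$ has the single nonzero entry $\tau$, in position $i_l$. Thus $G=\tau\xi_{i_l}>\tau/2$, and lowering variables $i_l$ and $n$ by $\xi_{i_l}$ solves (2.1). With this working set and $\alpha_k=\gamma_1$, the Cauchy step lowers both variables by $\gamma_1\tau/2$.

Starting at $c^l$, perform $J=\lfloor h/(\gamma_1\tau)\rfloor\ge1$ such iterations. In the first $J-1$, take $x_{k+1}=x_k^C$. All $J$ Cauchy points are within $h/2$ of $c^l$, where $f$ is affine, so (2.2) holds. In the last iteration, move to $c^{l+1}$. Step 4 permits this, because only variables $i_l$ and $n$ change and

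$$f(c^{l+1})=f(c^l)-2\eta h^r<f(c^l)-\tau h/2\le f(x_k^C).$$

The run starting at $c^0$ therefore has

$$N(\tau/2)\ge(2^T-1)J\ge c'h^{-\bar\nu}h^{2-r}\ge c''\tau^{-1-(\bar\nu-1)/(r-1)}.$$

Increasing $T$ by one divides $\tau$ by a fixed factor, so (4.1) gives the result for all small $\epsilon$. □

The next example shows that both rates in Theorem 3.5(a) are attained by one fixed objective, using Cauchy steps only. It also shows that the theorem of Chang et al. cannot be strengthened to convergence of the iterates. Bolte et al. [2024] found nonconvergence of a similar kind for the Frank–Wolfe method, by a different construction.

**Theorem 4.2** *There is an instance of (1.1), with $f$ convex on $\Omega$ and analytic near $\Omega$, and a run with $q=2$ and $x_{k+1}=x_k^C$ for all $k$, such that*

$$\liminf_{\epsilon\to0}\epsilon N(\epsilon)>0,\qquad\limsup_{k\to\infty}k(f(x_k)-f_\infty)>0,$$

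*and $\{x_k\}$ does not converge.*

**Proof.** Take $C=1$, $\mu_1=1/5$, $\gamma_1=1/2$, and variables $x=(y,z_1,\dots,z_{40},w)$ with the equality constraint $w=y+\sum_iz_i$. Let

$$f(x)=\sum_{i=1}^{40}\frac{z_i^2}{c_i},\qquad c_i=\begin{cases}1+y&\text{if }i\le20,\\2-y&\text{if }i>20.\end{cases}$$

Each $c_i$ is affine with values in $[1,2]$ on $\Omega$, so $f$ is convex and analytic as required. Its minimum is zero, and thus $G\ge f$.

The $z_i$ form two groups of twenty. The run consists of rounds with scales $s=10^{-4},10^{-5},\dots$, in which the two groups are active alternately. At the start of a round, the active variables equal $s$ and the other $z_i$ equal $s/10$. During the round the active variables are lowered to $s/100$ one at a time, which produces the starting position of the next round. We begin with $y=1/2$ and the first group active.

We check that the algorithm can follow this pattern. During a round, $g=\partial f/\partial y$ satisfies $|g|\le20s^2<s/100$. Call $-\nabla f(x)^Td$ the gain of a direction $d$. Among feasible two-variable directions which lower $z_i$, the best lowers it to zero and either lowers $w$ or raises $y$. Its gain is

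$$z_i\big(2z_i/c_i+\max\{0,-g\}\big).\tag{4.2}$$

Only an index with $z_i=s$ can maximize (4.2), and the maximum is at most $2.01s^2$. Raising some $z_i$ while changing $y$ or $w$ has negative gain. So there are two kinds of iterations.

- *A $y$-step has working set $\{y,w\}$.* Take $\alpha_k=1$. Then $y$ changes by some $t$ with $gt\le0$ and $|t|\le|g|/2\le10s^2$. Since $\partial^2f/\partial y^2\le1$, the change in $f$ is at most $gt+t^2/2\le\frac34gt$. Hence (2.2) holds.
- *A $z$-step lowers a variable $z_i=s$.* Let $v\in[s,2.01s]$ be the expression in parentheses in (4.2), and take $\alpha_k=1.98s/v\ge\gamma_1$. The Cauchy step lowers $z_i$ by $\alpha_kv/2=0.99s$. The objective falls by at least $0.9999s^2/2-20s^3\ge0.49s^2$. This exceeds $\mu_1v(0.99s)$, so (2.2) holds.

Every round ends. Otherwise $G\ge f\ge s^2/10$ would hold forever, contradicting Lemma 2.2.

Consider the iterate at which the first $z$-step of a round is taken. Suppose the first group is active and $y\le2/3$. Then

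$$-g\ge20s^2(3/5)^2-20(s/10)^2=7s^2,\qquad1-w=1-y-22s>0.33.$$

Raising $y$ and $w$ would gain more than $2.3s^2$, which exceeds (4.2). Hence $y>2/3$. Similarly, if the second group is active and $y\ge1/3$, then $g\ge7s^2$, and lowering $y$ and $w$ would gain at least $7s^2/3$. Hence $y<1/3$ in that case. So $\{x_k\}$ does not converge.

From the first $z$-step of the round with scale $s$ to that of the next round, $y$ moves by more than $1/3$. The twenty $z$-steps account for at most $20s$ of this distance. There are therefore at least $1/(31s^2)$ $y$-steps, and at each of them $G\ge f\ge s^2/10$. Since $f_\infty=0$ and the scales are geometric, both lower bounds follow. □

## 5 Bound-constrained Formulations

Some formulations of SVM have no equality constraint, so that $\Omega=[0,C]^n$. Chang et al. extend their theorem to this case. Our results extend as well, and $q=1$ is now allowed.

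**Theorem 5.1** *Let $\Omega=[0,C]^n$ and $1\le q\le n$. Parts (a), (b), and (d) of Theorem 3.5 remain true. For $n\ge2$, part (c) holds with*

$$\theta=\min\Big\{2,\ 1+\frac{n-1}{r-1}\Big\},$$

*and this exponent cannot be lowered.*

**Proof.** Now $G(x)$ is a sum of $n$ nonnegative terms, one for each variable, and (2.1) collects the $q$ largest. So Lemma 2.1 holds. The only other use of the equality constraint in the upper bounds was the count of cubes in Lemma 3.4. There $h^{-(n-2)}$ becomes $h^{-(n-1)}$, which gives the new exponent.

For the lower bound, repeat the proof of Theorem 4.1 with $n'=n$ and working sets $\{i_l\}$, distinguishing the cases $r>n'$ and $r\le n'$. The Cauchy step is twice as long, so we replace $\gamma_1$ by $2\gamma_1$ in the choices of $\eta$ and $J$. □

## 6 Conclusion

We have strengthened the convergence theorem of Chang et al. to rates with optimal exponents, for the same algorithm and without convexity. Analytic objectives eventually obey the convex bound $O(\Theta/\epsilon)$ of Section 2. For $C^r$ objectives on (1.1) with $n\ge3$, the exponent $2$ can be lowered exactly when $r\ge n$.

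These results concern the dependence on $\epsilon$ for fixed $n$. We have not estimated $k_0$ or the growth of the constants $K$ with $n$, and we do not claim that Theorem 3.5(d) is sharp. The lower bound of Theorem 4.1 uses the freedom in Step 4, so a particular implementation, such as exact solution of the subproblems, might have a smaller exponent.

## References

[Attouch *et al.*, 2013] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Programming*, 137:91–129, 2013.

[Beck, 2014] A. Beck. The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. *J. Optim. Theory Appl.*, 162:892–919, 2014.

[Beck *et al.*, 2018] A. Beck, E. Pauwels, and S. Sabach. Primal and dual predicted decrease approximation methods. *Math. Programming*, 167:37–73, 2018.

[Bochnak and Łojasiewicz, 1971] J. Bochnak and S. Łojasiewicz. A converse of the Kuiper–Kuo theorem. In *Proc. Liverpool Singularities Symposium I*, Lecture Notes in Math. 192. Springer, 1971.

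[Bolte *et al.*, 2024] J. Bolte, C. W. Combettes, and E. Pauwels. The iterates of the Frank–Wolfe algorithm may not converge. *Math. Oper. Res.*, 49, 2024.

[Chang *et al.*, 1999] C.-C. Chang, C.-W. Hsu, and C.-J. Lin. The analysis of decomposition methods for support vector machines. In *IJCAI Workshop on Support Vector Machines*, 1999. Journal version in *IEEE Trans. Neural Networks*, 11:1003–1008, 2000.

[Cortes and Vapnik, 1995] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20:273–297, 1995.

[Hush and Scovel, 2003] D. Hush and C. Scovel. Polynomial-time decomposition algorithms for support vector machines. *Machine Learning*, 51:51–71, 2003.

[Joachims, 1998] T. Joachims. Making large-scale SVM learning practical. In *Advances in Kernel Methods – Support Vector Learning*. MIT Press, 1998.

[Josz, 2023] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Programming*, 202:355–383, 2023.

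[Kurdyka, 1998] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48:769–783, 1998.

[Lacoste-Julien, 2016] S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.

[Lee and Yun, 2026] J. Lee and S. Yun. Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460.

[Lin, 2001] C.-J. Lin. On the convergence of the decomposition method for support vector machines. *IEEE Trans. Neural Networks*, 12:1288–1298, 2001.

[List and Simon, 2007] N. List and H. U. Simon. General polynomial time decomposition algorithms. *J. Mach. Learn. Res.*, 8:303–321, 2007.

[Ramesh *et al.*, 2023] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169.

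[Tseng and Yun, 2009] P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *J. Optim. Theory Appl.*, 140:513–535, 2009.

[van den Dries and Miller, 1996] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.

[Whitney, 1935] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.

[Yomdin, 1983] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264:495–515, 1983.
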